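# The Computational Complexity of Reconstructing a Random Graph from Small Random Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A *trace* of an $n$-node graph is the subgraph induced by keeping each node independently with probability $p$. McGregor and Sengupta (ICALP 2022) studied reconstruction from traces in an "unordered" model and in an "ordered" model, in which the kept nodes retain their relative order. They asked what can be done efficiently, and what happens when $p$ is small. We address both questions for a uniformly random graph. With unlimited computation, $O(n^6)$ traces suffice in either model once $pn$ exceeds a constant multiple of $\log n$. For efficient algorithms we prove the following, where $\varepsilon,\delta>0$ are constants.

- In the unordered model, assuming the partite planted clique conjecture, no polynomial-time algorithm succeeds when $p\le n^{-1/2-\delta}$, whatever polynomial number of traces it uses. Assuming the planted random subgraph conjecture, this holds for all $p\le n^{-\delta}$. The key step shows that an efficient algorithm learns nothing from the traces beyond the counts of subgraphs of constant size.
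- In the ordered model, almost all graphs can be reconstructed in polynomial time whenever $pn\ge n^{\varepsilon}$. This result is unconditional. The algorithm uses $n^{4/\varepsilon+C}$ traces and time, where $C$ is an absolute constant. Assuming the partite planted clique conjecture, the term $4/\varepsilon$ is optimal: for $pn=n^\varepsilon$ with $\varepsilon<1/3$, every polynomial-time algorithm needs more than $n^{4/\varepsilon-9}$ traces, and none succeeds when $pn\le n^{o(1)}$.

Both conjectures are assumed for polynomial-size circuits.

**Keywords and phrases** graph reconstruction, trace reconstruction, planted clique, statistical-computational gaps

## 1 Introduction

Let $G$ be an unknown graph on $[n]$, and let $S$ contain each node independently with a known probability $p$. McGregor and Sengupta [14] introduced two ways of observing $G[S]$.

- **Unordered Model:** A trace is the isomorphism type of $G[S]$. The task is to find the isomorphism type of $G$.
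- **Ordered Model:** A trace is the principal submatrix indexed by $S$ of the adjacency matrix, without the indices. The task is to find the adjacency matrix.

They proved that $O(p^{-2}\log n)$ traces determine almost every graph when $p=\tilde\Omega(n^{-1/6})$, and later extended this to $p=\omega(\log n/\sqrt n)$ [15]. Both procedures search exhaustively for common subgraphs of two traces, and both papers ask for faster algorithms. The first also asks about retention probabilities as small as $\mathrm{polylog}(n)/n$.

In [14], the two models are separated only by specially constructed graphs, and the results for random graphs are the same in both. We show that, under established average-case conjectures, the models differ greatly on random graphs once running time is taken into account.

**Trace Reconstruction.** Krishnamurthy et al. [12] reconstruct a random matrix from $O(\log n)$ random submatrices when $p$ is constant. Their worst-case bound for matrices was improved by Zhong and Zhang [22]. Gandikota et al. [10] study the recovery of a degree sequence from unordered traces. For arbitrary strings, Burudgunte et al. [6] recently showed that quasipolynomially many traces suffice when $p\ge1/\mathrm{polylog}(n)$, and quasipolynomial running time is achieved for constant $p$ in [19]. None of these results gives a polynomial-time algorithm for our problem when $p$ is polynomially small. Our algorithm combines generating functions in the style of [7, 17] with simultaneous diagonalization [13]. Tensor powers and leave-one-out distances are used as in Bhaskara et al. [3].

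**Planted Subgraphs.** The *partite planted clique conjecture* of Brennan and Bresler [5] is the variant of the planted clique conjecture in which the clique has one node in each part of a known partition. The *planted random subgraph conjecture* of Abram et al. [1] says that, given a random $N$-node graph, it is hard to tell a random induced subgraph on $N^{1-\Omega(1)}$ nodes from an independent random graph. Bogdanov et al. [4] confirmed it for low-degree polynomials.

Both conjectures concern a single subgraph and allow a distinguishing advantage of $o(1)$. We must handle an arbitrary polynomial number of subgraphs, which requires much finer control. For ordinary planted clique, Hirahara and Shimizu [11] and Nagda and Raghavendra [16] obtained sharp conditional bounds on the advantage of efficient tests. Our Lemma 5 adapts the method of [16], which combines resampling with hypercontractivity.

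### 1.1 Our Results

The unknown graph is uniformly random throughout, and $\varepsilon,\delta>0$ are constants. We write PC and PRS for the two conjectures above, which are stated for polynomial-size circuits in Section 2.1.

1. **Unordered Model:** Assuming PC, polynomial-time reconstruction is impossible for $p\le n^{-1/2-\delta}$. Assuming PRS, it is impossible for $p\le n^{-\delta}$ (Theorem 10). The second range includes values of $p$ for which [14, 15] need only $O(p^{-2}\log n)$ traces.
2. **Ordered Model:** If $pn\ge n^\varepsilon$, then $n^{4/\varepsilon+C}$ traces and time suffice, unconditionally (Theorem 14). Assuming PC, $n^{4/\varepsilon-9}$ traces do not suffice for any polynomial-time algorithm when $pn\le n^\varepsilon$ and $\varepsilon<1/3$ (Theorem 17). For $p\ge n^{-1/5}\log n$, a simpler polynomial-time algorithm needs only $O(p^{-2}\log n)$ traces (Theorem 11).

Theorem 19 confirms that the lower bounds are computational rather than statistical. The table shows the number of traces in three regimes. Entries marked † assume PC, and the entry marked ‡ assumes PRS.

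| Expected trace size $pn$ | Unlimited time | Polynomial time, ordered | Polynomial time, unordered |
|---|---|---|---|
| from $1000\log n$ to $n^{o(1)}$ | $O(n^6)$ | impossible† | impossible† |
| $n^\varepsilon$, $0<\varepsilon<1/3$ | $O(n^6)$ | between $n^{4/\varepsilon-9}$† and $n^{4/\varepsilon+C}$ | impossible† |
| $n^\varepsilon$, $4/5<\varepsilon<1$ | $O(p^{-2}\log n)$ [15] | $O(p^{-2}\log n)$ | impossible‡ |

**Notation.** We identify a graph with the symmetric matrix that has zero diagonal, $+1$ for edges and $-1$ for non-edges. The unknown graph is $A$, and success probabilities are over both $A$ and the traces. Put $k=pn$ and $q=1-p$. Logarithms are natural, $n$ is sufficiently large, and implied constants may depend on fixed parameters such as $\varepsilon$.

For an injection $\sigma:[\ell]\to[n]$, let $A[\sigma]$ have entries $A_{\sigma(i)\sigma(j)}$. A trace is $A[\sigma]$ with $\ell\sim\mathrm{Bin}(n,p)$. Here $\sigma$ is a uniform injection in the unordered model and a uniform increasing injection in the ordered model. Deleting further nodes lowers $p$, so algorithms extend to larger $p$ and lower bounds extend to smaller $p$.

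For a set $F$ of pairs, let $V(F)$ be the set of nodes it touches, $v(F)=|V(F)|$, and $\chi_F(X)=\prod_{ij\in F}X_{ij}$. We use hypercontractivity in the following standard form.

► **Theorem 1** (see [18, Chapter 9]). *Let $P$ be a polynomial of degree at most $\Delta$ in independent uniform signs. Then $\|P\|_t\le(t-1)^{\Delta/2}e^{\Delta}\|P\|_1$ for $t\ge2$, and $\Pr[|P|\ge\|P\|_2/2]\ge9^{-\Delta}/2$. In particular, if $\Delta=O(1)$ and $\mathbb E|P|\le n^{-\Omega(1)}$, then $\mathbb E\big[(1+|P|)\mathbf 1_{|P|\ge1/4}\big]=n^{-\omega(1)}$.*

## 2 Hardness of Reconstruction in the Unordered Model

Traces are not pseudorandom. With enough of them, one can efficiently count the edges of $A$, its triangles, and so on. We show that nothing else can be learned efficiently, in three steps.

1. An efficient test of $A$ and one trace is sensitive only to subgraphs of constant size, up to an error smaller than any prescribed power of $1/n$.
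2. The traces can therefore be replaced, one at a time, by samples from a simple surrogate distribution.
3. The surrogate distribution contains too little information to determine $A$.

We set up the first two steps for both models, since we reuse them in Section 4.

### 2.1 Planted Subgraphs and Efficient Tests

► **Definition 2.** *Let $\tau$ be a random injection from $[\ell]$ to a finite set $V$, and let $J\subseteq[\ell]$. The distribution $\mu_J$ on pairs $(X,Y)$ is as follows. The graph $X$ on $V$ is uniform and independent of $\tau$. The graph $Y$ on $[\ell]$ has $Y_{ij}=X_{\tau(i)\tau(j)}$ for $i,j\in J$, and its other entries are independent and uniform. We call $\mu_{[\ell]}$ planted and $\mu_\emptyset$ null.*

Two cases with $V=[\ell]\times[m]$ matter. In the *partite $(\ell,m)$ problem*, the $\tau(j)$ are independent and uniform in the *lists* $\{j\}\times[m]$. In the *free $(\ell,m)$ problem*, $\tau$ is a uniform injection.

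► **Conjecture 3** (PC [5]). *For all constants $\delta,c>0$, the largest advantage with which a circuit of size $m^c$ distinguishes planted from null in a partite problem with $\ell\le m^{1-\delta}$ tends to $0$ as $m\to\infty$.*

To recover the usual formulation, multiply all entries of $X$ between lists $i$ and $j$ by $Y_{ij}$. The result is independent of $Y$. It is a random graph on $N=\ell m$ nodes which, in the planted case, contains a clique of size $\ell\le N^{1/2-\Omega(1)}$ with one node in each list.

► **Conjecture 4** (PRS [1, 4]). *For every constant $c$, the same holds for free problems with $\ell\le m^c$.*

A *test of size $s$* is the expected output of a randomized circuit of size $s$ with outputs in $[-1,1]$. We ignore the exponentially small errors that come from sampling and rounding with finitely many bits. For any random injection $\tau$, define

$$L^d(X,Y)=\sum_{F:\,v(F)\le d}\chi_F(Y)\,\mathbb E_\tau\,\chi_{\tau F}(X),\qquad \mathrm{Err}_d(g;\tau)=\mathbb E_{\mu_{[\ell]}}[g]-\mathbb E_{\mu_\emptyset}[gL^d].$$

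Thus $L^d$ is the likelihood ratio truncated at $d$ nodes. If $g=\sum\hat g(F_1,F_2)\chi_{F_1}(X)\chi_{F_2}(Y)$, then

$$\mathbb E_{\mu_J}[g]=\sum_{V(F)\subseteq J}\mathbb E_\tau\,\hat g(\tau F,F).$$

Möbius inversion gives

$$\mathbb E_{\mu_\emptyset}[gL^d]=\sum_{v(F)\le d}\mathbb E_\tau\,\hat g(\tau F,F)=\sum_{|J|\le d}\ \sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\mathbb E_{\mu_{J'}}[g].\tag{1}$$

In particular, $\mathrm{Err}_d(g;\tau)$ is determined by the numbers $\mathbb E_{\mu_J}[g]$.

► **Lemma 5.** *Fix $\delta,c>0$ and an integer $d\ge1$, and let $\ell m\le n$. Suppose that either PC holds, the problem is partite and $m\ge\ell n^{4\delta}$; or PRS holds, the problem is free and $m\ge n^{4\delta}$. Then, for large $n$, every test $g$ of size $n^c$ satisfies $|\mathrm{Err}_d(g;\tau)|\le n^{-\delta d/2}$.*

**Proof.** Put $\rho=n^{-\delta}$, $\ell^*=\lceil\ell/\rho\rceil$ and $m^*=\lfloor\rho^2m/2\rfloor$. The ratios $\ell/\ell^*$, $m^*/m$ and $\ell^*m^*/(\ell m)$ are all at most $\rho$. Also $m^*\ge n^\delta$, and the assumed conjecture applies to the $(\ell^*,m^*)$ problem.

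*The reduction.* We convert an instance $(X^*,Y^*)$ of that problem into an $(\ell,m)$ instance $(X,Y)$. Choose a uniform injection $\pi:[\ell]\to[\ell^*]$ and put $Y=Y^*[\pi]$. Next choose a map $\iota$.

- In the free case, $\iota$ is a uniform injection from the nodes of $X^*$ into $V$.
- In the partite case, $\iota$ maps list $\pi(j)$ of $X^*$ into list $j$ of $V$ by a uniform injection, independently for each $j$. The other lists of $X^*$ are discarded.

Copy $X^*$ onto the image of $\iota$, and fill the rest of $X$ with fresh random signs. This maps null to null. It maps planted to planted, with $\tau=\iota\circ\tau^*\circ\pi$, even conditionally on the hidden injection $\tau^*$.

Let $Ug(X^*,Y^*)$ be the expectation of $g(X,Y)$ over this procedure. Let $g^{\le d}$ consist of the Fourier terms of $g$ with $v(F_1),v(F_2)\le d$, and put $h=U(g-g^{\le d})$. By (1), the planted mean of $h$, given any $\tau^*$, is $\mathrm{Err}_d(g;\tau)$.

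We will use the following consequence of Cauchy–Schwarz. If random coefficients $c_F$ always satisfy $\sum_Fc_F^2\le1$, then

$$\sum_F(\mathbb E\,c_F)^2\le\min\Big\{\mathbb E\sum_Fc_F^2,\ \max_F\Pr[c_F\ne0]\Big\}.\tag{2}$$

We apply it to groups of Fourier coefficients in $(X^*,Y^*)$, which are random through $(\pi,\iota)$. Averaging over the fresh signs removes every character that touches a node of $V$ outside $\operatorname{im}\iota$.

*The null case.* A term with $v(F_1)>d$ survives with probability at most $\rho^{d+1}$. By the first bound in (2), these terms contribute a function of squared norm at most $\rho^{d+1}$. The other terms of $g-g^{\le d}$ have $v(F_2)>d$. A given character of $(X^*,Y^*)$ arises from one of them only if it touches more than $d$ nodes of $Y^*$, all in $\operatorname{im}\pi$. The second bound in (2) again gives $\rho^{d+1}$. Hence $\|h\|_2\le2\rho^{(d+1)/2}$ under the null distribution.

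*The planted case.* Fix $\tau^*$, so that $h$ is a function of the uniform graph $X^*$ alone. For each $\tau$, expand $X\mapsto g(X,X[\tau])$ in the characters $\chi_F(X)$, and split the terms into three groups.

1. Terms in which $F$ has more than $d$ nodes outside $\operatorname{im}\tau$. Given $\pi$ and $\tau$, such a term survives with probability at most $\rho^{d+1}$. By (2), this group contributes squared norm at most $\rho^{d+1}$ to $Ug$.
2. The other terms with $v(F)>2d$. Fix a character of $X^*$ and $2d+1$ of its nodes. It arises from this group only if $d+1$ of these nodes lie in $\tau^*(\operatorname{im}\pi)$. This has probability at most $4^d\rho^{d+1}$, which by (2) also bounds the squared norm of the contribution.
3. The remaining terms, which have degree at most $2d^2$.

The function $Ug^{\le d}$ also has degree at most $2d^2$. So $h=P+P'$, where $\deg P\le2d^2$, $\mathbb EP'=0$ and $\|P'\|_2=O(\rho^{(d+1)/2})$.

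*The distinguisher.* Suppose that $|\mathrm{Err}_d(g;\tau)|>\gamma:=\rho^{d/2}$. Then $\|P\|_2\ge|\mathbb EP|>\gamma$. By Theorem 1 and Chebyshev's inequality, $|h|\ge\gamma/3$ with probability at least $9^{-2d^2}/2-O(\rho)$ in the planted case. In the null case, $|h|\ge\gamma/6$ with probability $O(\rho)$.

The function $g^{\le d}$ has polynomially many coefficients, each in $[-1,1]$, and we hard-wire them. A polynomial-size circuit can then estimate $h$ to within $\gamma/20$ by sampling, and compare the absolute value with $\gamma/4$. Its advantage is $\Omega(1)$. By the conjecture, this can happen for only finitely many $n$. ◀

### 2.2 Simulating the Traces

Fix either model, and let $k=n^\varepsilon$ with $0<\varepsilon<1$. Call $\ell$ *typical* if $k/2\le\ell\le2k$. The size of a trace is typical with probability $1-n^{-\omega(1)}$. For a graph $Y$ on $[\ell]$, write $L^d_A(Y)=L^d(A,Y)$, defined using the injection $\sigma$ of the model. Put $\lambda=2k/n$ in the unordered model and $\lambda=4k^2/n$ in the ordered model.

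► **Lemma 6.** *For typical $\ell$ and independent uniform $A$ and $Y$, the sum of the terms of $L^d_A(Y)$ with $v(F)=v$ has second moment at most $2^{v^2}\lambda^v$.*

**Proof.** The second moment is $\sum_{v(F)=v}\Pr[\sigma F=\sigma'F]$, where $\sigma'$ is an independent copy of $\sigma$. In the unordered model this is at most $2^{v^2}\binom\ell v/\binom nv\le2^{v^2}(\ell/n)^v$.

In the ordered model, let $S$ and $S'$ be the two images. If $\sigma F=\sigma'F$, then $\sigma F$ is a graph on $v$ nodes of $S\cap S'$. The bound follows from

$$\mathbb E\binom{|S\cap S'|}{v}=\binom\ell v^2\Big/\binom nv\le(\ell^2/n)^v.\tag{3}$$

◀

► **Definition 7** (Tame Models). *The model is tame at $k=n^\varepsilon$ if the following conditions hold.*

1. *$\lambda\le n^{-\Omega(1)}$.*
2. *For every $a>0$ there is a $d_0$ such that, for all constants $d\ge d_0$ and $c$, all large $n$ and all typical $\ell$, every test $f$ of size $n^c$ satisfies $|\mathrm{Err}_d(f;\sigma)|\le n^{-a}$.*

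Let $\nu$ be the distribution that draws $\ell\sim\mathrm{Bin}(n,p)$ conditioned on being typical, and then a uniform graph on $[\ell]$. For a real function $L$ on its support, let $\bar L$ be $L$ clipped to $[1/2,3/2]$. The *surrogate* $Q[L]$ draws $\ell$ as $\nu$ does, and then draws a graph $Y$ on $[\ell]$ with probability proportional to $\bar L(Y)$.

► **Theorem 8.** *Suppose that the model is tame. For every $a>0$, every sufficiently large constant $d$ and every $T\le n^a$, polynomial-size circuits that are given $A$ distinguish $T$ traces of $A$ from $T$ independent samples of $Q[L_A^d]$ with advantage $o(1)$.*

**Proof.** Fix a typical $\ell$ and write $L=L_A^d$. As a function of $(A,Y)$, $L-1$ has degree at most $d^2$, and its norm is $n^{-\Omega(1)}$ by Lemma 6. Theorem 1 gives $\mathbb E|L-\bar L|=n^{-\omega(1)}$. Since $\mathbb E_YL=1$, the surrogate density satisfies

$$\mathbb E\,\big|\bar L/\mathbb E_Y\bar L-L\big|\le2\,\mathbb E|L-\bar L|=n^{-\omega(1)}.$$

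Apply tameness with $a+1$ in place of $a$, and average over $\ell$. It follows that replacing one trace by one surrogate sample changes the mean of any polynomial-size test $f(A,Y)$ by at most $2n^{-a-1}$.

Given $A$, both distributions can be sampled in polynomial time. Indeed, $L_A^d$ has polynomially many coefficients, each a weighted sum over at most $n^d$ placements of $F$, so rejection sampling applies. For $i\le T$, let $f_i(A,Y)$ be the acceptance probability of the distinguisher on $A$, $i-1$ fresh traces, $Y$, and $T-i$ fresh surrogate samples. Each $f_i$ is a polynomial-size test. Summing over $i$ bounds the advantage by $2/n$. ◀

► **Lemma 9.** *The unordered model is tame for $\varepsilon<1/2$ if PC holds, and for $\varepsilon<1$ if PRS holds.*

**Proof.** Put $m=\lfloor n/(2k)\rfloor$. Given a partite or free $(\ell,m)$ instance $(X,Y)$, place $X$ in $[n]$ by a uniform injection, and complete it with random signs to a graph $A$. The hidden injection becomes a uniform injection $\sigma$. So the test $g(X,Y)=\mathbb Ef(A,Y)$ has the same mean as $f$ under each $\mu_J$, and $\mathrm{Err}_d(g;\tau)=\mathrm{Err}_d(f;\sigma)$ by (1). Lemma 5 applies with $4\delta<1-2\varepsilon$ under PC, and with $4\delta<1-\varepsilon$ under PRS. Take $d_0\ge2a/\delta$. ◀

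► **Theorem 10.** *Fix $\delta>0$. Suppose that PC holds and $p\le n^{-1/2-\delta}$, or that PRS holds and $p\le n^{-\delta}$. Then every polynomial-time algorithm reconstructs a random graph in the unordered model with probability $o(1)$.*

**Proof.** We may assume that $k=n^\varepsilon$ with $\varepsilon$ as in Lemma 9. Suppose the algorithm uses at most $n^a$ traces, and take $d$ from Theorem 8.

In the unordered model, $L_A^d$ is determined by the *$d$-deck* of $A$, that is, the number of induced copies of each $d$-node graph. There are at most $(n^d+1)^{2^{d^2}}=n^{O(1)}$ possible $d$-decks. On surrogate samples, the algorithm therefore outputs a graph isomorphic to $A$ with probability at most $n^{O(1)}\,n!\,2^{-\binom n2}=o(1)$.

Babai, Erdős and Selkow [2] give a polynomial-time procedure that, for almost all $A$, correctly tests every graph for isomorphism with $A$. Running the algorithm and then this procedure gives a polynomial-size distinguisher. By Theorem 8, the success probability on real traces is also $o(1)$. ◀

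## 3 Efficient Reconstruction in the Ordered Model

### 3.1 Alignment and Its Limits

The rank of a node in an ordered trace fluctuates by about $\sqrt k$. When $p$ is large, this rough positional information is enough to match up the common nodes of two traces.

► **Theorem 11.** *If $p\ge n^{-1/5}\log n$, then in the ordered model a random graph can be reconstructed with probability $1-o(1)$ in polynomial time from $\lceil3p^{-2}\log n\rceil$ traces.*

**Proof.** Consider two traces with node sets $S$ and $S'$, and put $b=\sqrt k\log n$. By Chernoff bounds, the following hold with probability $1-n^{-\omega(1)}$: both sets have size at most $2k$, $|S\cap S'|\ge pk/2$, and the two ranks of each common node differ by at most $b$. Fix such $S$ and $S'$.

Let $W_{ww'}=1$ if the rank of $w\in S$ and the rank of $w'\in S'$ differ by at most $b$, and let $W_{ww'}=0$ otherwise. For $u\in S$ and $u'\in S'$, the score $\sum_{w,w'}W_{ww'}A_{uw}A_{u'w'}$ can be computed from the traces. Its mean over $A$ is $|S\cap S'|-1$ if $u=u'$, and is $0$ or $1$ otherwise.

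The score is a quadratic form in independent signs. Its matrix has operator norm at most $3b$ and squared Frobenius norm at most $6kb$. By the Hanson–Wright inequality [20], it deviates from its mean by $pk/8$ with probability at most

$$2\exp\Big(-\Omega\Big(\min\Big\{\frac{p^2k^2}{kb},\frac{pk}b\Big\}\Big)\Big)\le\exp\big(-\Omega(\log^{3/2}n)\big).$$

So comparing scores with $pk/4$ identifies the common nodes of every two traces. With probability at least $1-1/n$, every two nodes occur together in some trace, which reveals their adjacency and their relative order. ◀

When $k=n^\varepsilon$ with $\varepsilon<1/2$, two traces are usually disjoint. Even among polynomially many traces, no two are likely to share more than a constant number of nodes. Our main algorithm therefore never compares traces. It uses the order to measure the lowest $\sqrt k$ Fourier frequencies of the node positions, and it compensates for the small number of frequencies by taking products of them.

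### 3.2 Estimating Low-Frequency Moments

Let $k=n^\varepsilon$, $B=\lfloor\sqrt k\rfloor$ and $\zeta=e^{2\pi i/n}$. For a graph $F$ on $[v]$ and $\alpha\in\{-B,\dots,B\}^v$, define the *moment*

$$\mathrm{mom}(F,\alpha)=\sum_{u\in[n]^v}\zeta^{\alpha\cdot u}\prod_{jj'\in F}A_{u_ju_{j'}}.$$

► **Lemma 12.** *For constant $v$ and every $A$, the moment $\mathrm{mom}(F,\alpha)$ has an unbiased estimator with second moment $O(n^{2v})$. It is computed from one ordered trace in $O(|S|^{v+1})$ arithmetic operations.*

**Proof.** For $u\in[n]^v$, let $U$ be the set of its entries, and put $\theta_t=\frac{2\pi}n\sum_{j:\,u_j\ge t}\alpha_j$ for $t\in[n]$. Then $\prod_te^{i\theta_t}=\zeta^{\alpha\cdot u}$. Define

$$R_u=\mathbf 1_{U\subseteq S}\ \prod_{t\in U}\frac{e^{i\theta_t}}p\ \prod_{t\in S\setminus U}\Big(1+\frac{e^{i\theta_t}-1}p\Big).$$

Each $t\in[n]$ contributes an independent factor with mean $e^{i\theta_t}$, so $\mathbb ER_u=\zeta^{\alpha\cdot u}$. Hence $R=\sum_{u\in S^v}R_u\prod_{jj'\in F}A_{u_ju_{j'}}$ is unbiased. Computing $R$ requires only the adjacencies and relative order of the nodes in $S$.

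Since $|\theta_t|\le2\pi vB/n$,

$$\Big|1+\frac{e^{i\theta_t}-1}p\Big|^2=1+\frac{q\,|e^{i\theta_t}-1|^2}{p^2}\le1+\frac{4\pi^2v^2}k.$$

Therefore

$$|R|\le(|S|/p)^v\exp(2\pi^2v^2|S|/k)\le n^v\exp\big((v+2\pi^2v^2)|S|/k\big).$$

Finally, $\mathbb E\exp(c|S|/k)\le\exp(k(e^{c/k}-1))=O(1)$ for every constant $c$. ◀

### 3.3 From Moments to the Graph

The vectors $\psi_j(w)=\sqrt{2/n}\cos(2\pi jw/n)$, for $j\in[B]$, are orthonormal in $\mathbb R^n$. Let $y_j(u)=\sum_wA_{uw}\psi_j(w)$. Put

$$r=\lfloor2/\varepsilon\rfloor+1,\qquad D=\binom Br,$$

so that $n^{1+\Omega(1)}\le D\le n^{3/2}$. The *feature matrix* $\Phi$ is the $D\times n$ matrix with entries $\Phi_{J,u}=\prod_{j\in J}y_j(u)$, where $J$ ranges over the $r$-subsets of $[B]$.

► **Lemma 13.** *With probability $1-n^{-\omega(1)}$, all $n$ singular values of $\Phi$ lie in $[1,n^{3/2}]$.*

**Proof.** Fix $u$, and let $\phi$ be column $u$ of $\Phi$. The joint cumulant of $y_{j_1}(u),\dots,y_{j_t}(u)$ is the $t$th cumulant of a uniform sign multiplied by $\sum_{w\ne u}\psi_{j_1}(w)\cdots\psi_{j_t}(w)$. It is zero for odd $t$, is $\mathbf 1_{j_1=j_2}+O(1/n)$ for $t=2$, and is $O(1/n)$ for fixed $t\ge4$. So each joint moment of order at most $4r$ is within $O(1/n)$ of its value for independent standard Gaussians. In particular,

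$$\|\mathbb E\phi\phi^\top-I\|_F=O(D/n),\qquad \mathbb E\|\phi\|^2=D(1+O(1/n)),$$

$$\mathbb E\|\phi\|^4=\sum_{J,J'}\big(3^{|J\cap J'|}+O(1/n)\big)=D^2(1+O(1/B)).$$

Thus $\|\phi\|^2/D-1$ is a polynomial of degree at most $2r$ with norm $O(B^{-1/2})$. By Theorem 1, $3D/4\le\|\phi\|^2\le5D/4$ with probability $1-n^{-\omega(1)}$.

Now fix all entries of $A$ outside row and column $u$. Each other column $u'$ of $\Phi$ takes at most two values, according to the sign $A_{uu'}$. Let $\Pi$ be the orthogonal projection onto the span of all these values. It has rank at most $2n$ and is independent of $\phi$. Hence

$$\mathbb E\|\Pi\phi\|^2=\operatorname{tr}\big(\Pi\,\mathbb E\phi\phi^\top\big)\le2n+\sqrt{2n}\cdot O(D/n)=Dn^{-\Omega(1)}.$$

By Theorem 1 again, $\|\Pi\phi\|^2\le D/4$ with probability $1-n^{-\omega(1)}$.

After a union bound over $u$, every column is at distance at least $\sqrt{D/2}$ from the span of the others. A unit vector $x$ has a coordinate of magnitude at least $n^{-1/2}$, so $\|\Phi x\|\ge\sqrt{D/(2n)}\ge1$. The upper bound follows from $\|\Phi\|_F^2\le5nD/4$. ◀

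► **Theorem 14.** *There is an absolute constant $C$ with the following property. For every fixed $0<\varepsilon<1$ and $pn\ge n^\varepsilon$, a random graph can be reconstructed in the ordered model with probability $1-o(1)$, using at most $n^{4/\varepsilon+C}$ traces and time.*

**Proof.** We may assume that $k=n^\varepsilon$ and that the conclusion of Lemma 13 holds. Let $Z=\operatorname{diag}(\zeta,\zeta^2,\dots,\zeta^n)$, and define

$$z=\Phi\mathbf 1,\qquad M_0=\Phi\Phi^\top,\qquad M_1=\Phi Z\Phi^\top,\qquad M_2=\Phi A\Phi^\top.$$

*Exact recovery.* Write $^+$ for the pseudoinverse. Since $\Phi^+\Phi=I$, the matrix $N=M_1M_0^+$ equals $\Phi Z\Phi^+$. Its nonzero eigenvalues are the known numbers $\zeta^u$, and these identify the nodes. Specifically,

$$P_u:=\frac1n\sum_{j=1}^n\zeta^{-uj}N^j=\Phi e_ue_u^\top\Phi^+,\qquad x_u:=M_0^+P_uz=(\Phi^+)^\top e_u.$$

It follows that

$$A_{uu'}=x_u^\top M_2\,x_{u'}.\tag{4}$$

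*Stability.* Suppose that $z,M_0,M_1,M_2$ are known to within $\eta=n^{-18}$ in operator norm. Each has norm at most $n^4$, and $\|M_0^+\|\le1$. Make the estimate of $M_0$ real and symmetric, and keep its $n$ largest eigenvalues. The result has rank $n$ and is within $2\eta$ of $M_0$. For matrices of equal rank, Wedin's inequality [21] gives

$$\|\tilde M^+-M^+\|\le2\,\|\tilde M^+\|\,\|M^+\|\,\|\tilde M-M\|.$$

So we obtain $M_0^+$ to within $O(\eta)$, and $N$ up to an error matrix $E$ with $\|E\|=O(n^4\eta)$.

All powers of $N$ have norm at most $n^2$. Expanding the product shows that, for $j\le n$,

$$\|(N+E)^j-N^j\|\le n^2\big((1+n^2\|E\|)^n-1\big)=O(n^9\eta).$$

The error is therefore $O(n^9\eta)$ in $P_u$ and $O(n^{13}\eta)$ in $x_u$. Since $\|x_u\|\le1$, it is $O(n^{17}\eta)=o(1)$ in (4). Rounding recovers $A$.

*Estimation.* Write each cosine as the average of two exponentials. An entry of $M_2$ becomes $(2/n)^r$ times an average of moments in which $F$ consists of two adjacent nodes, each with $r$ leaves. For $M_0$ and $M_1$, the graph $F$ is a star with $2r$ leaves whose center has frequency $0$ or $1$. For $z$, it is a star with $r$ leaves, and the factor is $(2/n)^{r/2}$.

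By Lemma 12, each of these $O(n^3)$ entries has an unbiased estimator with second moment $O(n^{2r+4})$. Average over $T=n^{2r+8}/\eta^2\le n^{4/\varepsilon+46}$ traces. By Markov's inequality, all four Frobenius errors are at most $\eta$ with probability $1-O(1/n)$.

With high probability every trace has at most $2k$ nodes, and is processed in $O(D^2k^{2r+3})=O(n^{12})$ operations. The linear algebra also takes a fixed polynomial number of operations, and $O(\log n)$ bits of precision suffice throughout. ◀

## 4 Hardness of Reconstruction in the Ordered Model

We now show that, under PC, the term $4/\varepsilon$ in Theorem 14 cannot be reduced. The reason is that the statistics on $v$ nodes span only about $k^{v/2}$ effective dimensions. They cannot describe $\binom n2$ bits until $v$ is about $4/\varepsilon$, and statistics of that order are too weak to be measured with fewer traces.

### 4.1 Reduction from Partite Planted Clique

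We would like to use intervals of $[n]$ as the lists. However, with inverse polynomial probability two sampled nodes fall in the same interval, and we cannot afford an error that large. We handle such nodes by a signed sum in which all incorrect guesses cancel.

► **Lemma 15.** *If PC holds, the ordered model is tame for $\varepsilon<1/3$.*

**Proof.** The first condition of Definition 7 is immediate. For the second, fix $\beta$ with $\varepsilon<\beta<1-2\varepsilon$ and put $m=\lceil n^\beta\rceil$. Split $[n]$ into intervals of length $m$ and a shorter remainder. Call a sampled node *exceptional* if it lies in the remainder or shares its interval with another sampled node.

Draw the $\ell$ nodes one at a time. Each draw falls in the remainder or in an occupied interval with conditional probability at most $2\ell m/n$, and each such draw creates at most two exceptional nodes. So there are more than $2c_0$ exceptional nodes with probability at most $(2\ell^2m/n)^{c_0}$. Call this event $\mathcal B$. Since $\ell^2m/n=n^{-\Omega(1)}$, we can choose the constant $c_0$, independently of $d$, so that $\Pr[\mathcal B]\le n^{-2a-2}$.

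The *pattern* of $\sigma$ records the exceptional nodes and the intervals containing the other sampled nodes. The error $\mathrm{Err}_d(f;\sigma)$ is the average of the errors conditioned on the pattern.

*Patterns outside $\mathcal B$.* The pattern fixes a set $E\subseteq[\ell]$ of at most $2c_0$ exceptional ranks and the values $\sigma(j)$ for $j\in E$. The other $\sigma(j)$ are independent and uniform in known, distinct intervals $I_j$.

Given a partite $(\ell,m)$ instance $(X,Y)$ and $x\in([m]\cup\{*\})^E$, build a graph $A^x$ on $[n]$ as follows. For $j\notin E$, identify $I_j$ with list $j$. For $j\in E$ with $x_j\ne*$, identify the node $\sigma(j)$ with $(j,x_j)$. Copy the entries of $X$ between identified nodes, and choose all other entries at random. Define

$$g(X,Y)=\sum_x(1-m)^{|\{j:\,x_j=*\}|}\ \mathbb Ef(A^x,Y).$$

Then $g/(2m)^{2c_0}$ is a test of polynomial size.

Let $(X,Y)\sim\mu_J$, and condition on $\tau(j)$ for $j\in E$. Call $x_j$ *wrong* if $(j,x_j)\ne\tau(j)$. In that case no entry of $X$ at the node $\tau(j)$ is copied into $A^x$, so row $j$ of $Y$ consists of fresh signs. Thus $(A^x,Y)$ has the distribution $\mu_{J'}$ for the conditioned $\sigma$, where $J'$ is $J$ with the wrong coordinates removed.

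In each coordinate, the weights of the wrong values sum to $(m-1)+(1-m)=0$. Only the term with no wrong coordinate remains. So $g$ and $f$ have the same mean under their respective distributions $\mu_J$, for every $J$. By (1) and Lemma 5 with $4\delta<\beta-\varepsilon$, the conditional error is at most $(2m)^{2c_0}n^{-\delta d/2}$ in absolute value. This is at most $n^{-a-1}$ for large $d$.

*Patterns in $\mathcal B$.* Their total contribution is at most $\Pr[\mathcal B]+\|L_{\mathcal B}\|_2$ in absolute value, where

$$L_{\mathcal B}(A,Y)=\sum_{v(F)\le d}\chi_F(Y)\,\mathbb E_\sigma\big[\mathbf 1_{\sigma\in\mathcal B}\,\chi_{\sigma F}(A)\big].$$

Arguing as in Lemma 6 and then using Cauchy–Schwarz,

$$\|L_{\mathcal B}\|_2^2\le2^{d^2}\,\mathbb E\big[\mathbf 1_{\sigma\in\mathcal B}\mathbf 1_{\sigma'\in\mathcal B}\,2^{|S\cap S'|}\big]\le2^{d^2}\Pr[\mathcal B]\,\big(\mathbb E\,4^{|S\cap S'|}\big)^{1/2}.$$

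By (3), $\mathbb E\,4^{|S\cap S'|}\le\sum_v(3\ell^2/n)^v=O(1)$. So these patterns contribute $O(n^{-a-1})$, and the total error is at most $n^{-a}$. ◀

### 4.2 The Information in the Surrogate

Write $\mathrm{bin}(x,y)=\Pr[\mathrm{Bin}(x,p)=y]$.

► **Lemma 16.** *If $p\le1/2$ and $k\ge1$, the matrix $(\mathrm{bin}(x,y))_{0\le x,y\le n}$ is entrywise within $n^{-\omega(1)}$ of a matrix of rank $O(\sqrt k\log n)$.*

**Proof.** Split $\{0,\dots,n\}$ into consecutive intervals. The interval starting at $x_0$ has $\lceil w/p\rceil$ elements, where $w=\max\{1,\sqrt{px_0}\}$, except that the last may be shorter. Each full interval increases $\sqrt{px_0}$ by $\Omega(1)$, so there are $O(\sqrt k)$ intervals.

For $x=x_0+t$ in such an interval, $pt\le w$, and row $x$ has generating function

$$(q+pz)^x=\sum_j\binom tjp^j\,(z-1)^j(q+pz)^{x_0}.$$

On the unit circle, $|q+pz|^2=1-pq|z-1|^2$. Hence $|q+pz|^{x_0}\le\exp(1-w^2|z-1|^2/4)$, and the $j$th term has modulus at most

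$$\frac{e}{j!}\max_{\xi\ge0}\,\xi^je^{-\xi^2/4}\le\frac{e\,(2j)^{j/2}}{j!}.$$

The terms with $j>\log n$ sum to $n^{-\omega(1)}$ on the circle, so dropping them changes each coefficient by $n^{-\omega(1)}$. What remains is a combination of at most $1+\log n$ polynomials that depend only on the interval. ◀

► **Theorem 17.** *Assume PC, fix $0<\varepsilon<1/3$, and let $pn\le n^\varepsilon$. Every polynomial-time algorithm that uses at most $n^{4/\varepsilon-9}$ traces reconstructs a random graph in the ordered model with probability $o(1)$.*

**Proof.** We may assume that $k=n^\varepsilon$. Put $T=\lfloor n^{4/\varepsilon-9}\rfloor$ and $s=\lceil4/\varepsilon\rceil-2$. By Lemma 15 and Theorem 8, it suffices to show that, for each constant $d\ge s$, no procedure recovers $A$ with probability $\Omega(1)$ from $T$ samples of $Q[L_A^d]$. All norms in this proof are in $L^2(\nu)$.

*Terms on more than $s$ nodes.* We have $(1-2\varepsilon)(s+1)\ge4/\varepsilon-9+2\varepsilon$. So Lemma 6 gives

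$$\mathbb E_A\|L_A^d-L_A^s\|^2=O(\lambda^{s+1})=o(1/T).\tag{5}$$

*Terms on at most $s$ nodes.* Let $F$ have nodes $i_1<\dots<i_v$ in $[\ell]$, with $v\le s$. Let $F(u)$ be its image under $i_j\mapsto u_j$. Set $i_0=u_0=0$, $i_{v+1}=\ell+1$ and $u_{v+1}=n+1$. Counting the retained nodes in each gap gives

$$\mathrm{bin}(n,\ell)\,\mathbb E_\sigma\chi_{\sigma F}(A)=p^v\sum_{u_1<\dots<u_v}\chi_{F(u)}(A)\prod_{j=0}^v\mathrm{bin}(u_{j+1}-u_j-1,\ i_{j+1}-i_j-1).$$

The sign $\chi_{F(u)}(A)$ depends on $F$ only through its type as an ordered graph, and there are $O(1)$ types. Replace each binomial factor on the right by its approximation from Lemma 16. This changes the right side by at most $\eta$, for some $\eta=n^{-\omega(1)}$. As a function of $(\ell,F)$, the result lies in a space that is independent of $A$ and has dimension

$$O\big((\sqrt k\log n)^{s+1}\big)=n^{2-\Omega(1)},$$

because $s+1<4/\varepsilon$.

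To approximate the coefficients of $L_A^s$, divide by $\mathrm{bin}(n,\ell)$ when this is at least $\eta$, and use $0$ otherwise. In both cases each coefficient adds $O(\eta)$ to the squared error. So $L_A^s$ is within $n^{-\omega(1)}$ of a fixed space of dimension $n^{2-\Omega(1)}$.

Since $\|L_A^s\|\le n^{O(1)}$, we only need a ball of polynomial radius in this space. It has an $n^{-4/\varepsilon}$-net $\mathcal N$ of size $2^{o(n^2)}$. Together with (5), this gives functions $\Lambda_A\in\mathcal N$ with

$$\mathbb E_A\|L_A^d-\Lambda_A\|^2=o(1/T).$$

*Conclusion.* Clipping is 1-Lipschitz, and both the clipped values and the normalizing constants lie in $[1/2,3/2]$. Hence the squared Hellinger distance between $Q[L]$ and $Q[\Lambda]$ is $O(\|L-\Lambda\|^2)$. Squared Hellinger distance is subadditive over independent samples. So, on average over $A$, replacing all $T$ samples of $Q[L_A^d]$ by samples of $Q[\Lambda_A]$ costs $o(1)$ in total variation. The new samples depend on $A$ only through $\Lambda_A$. Any procedure recovers $A$ from them with probability at most $|\mathcal N|\,2^{-\binom n2}=o(1)$. ◀

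Letting $\varepsilon$ be arbitrarily small gives the threshold for efficient reconstruction.

► **Corollary 18.** *In the ordered model, a random graph can be reconstructed in polynomial time if $pn\ge n^{\Omega(1)}$. Assuming PC, it cannot if $pn\le n^{o(1)}$, and in particular if $p=\mathrm{polylog}(n)/n$.*

## 5 Reconstruction with Unlimited Computation

To confirm that our lower bounds are computational, we give a quantitative form of the anchor argument of Farhadian [9]. We do not optimize the exponent.

► **Theorem 19.** *If $pn\ge1000\log n$, then in either model $O(n^6)$ traces determine a random graph with probability $1-o(1)$.*

**Proof.** Put $t=\lceil200\log n\rceil$. Call a set $R$ of $t$ nodes an *anchor* if the identity is the only induced embedding of $A[R]$ in $A$, and the nodes outside $R$ have distinct neighborhoods in $R$.

Fix $R$. At most $(tn)^j$ injections $R\to[n]$ move exactly $j\ge1$ nodes, and each of them moves at least $j(t-2)/2$ pairs. The resulting equalities between entries of $A$ form paths and cycles, so at least half of them are independent, as in [14, Theorem 2]. Hence $R$ fails to be an anchor with probability at most

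$$\sum_{j\ge1}\big(tn\,2^{-(t-2)/4}\big)^j+n^22^{-t}\le n^{-30}.$$

For almost all $A$, all but an $n^{-20}$ fraction of the $t$-sets are therefore anchors. Fix such an $A$.

For a graph $H$ on $[t+2]$, let $e_A(H)$ count the injections $\sigma$ with $A[\sigma]=H$. Let $\mathcal D_A$ be the distribution proportional to $e_A$. Suppose that $\mathcal D_{A'}$ is within total variation distance $1/(4n^2)$ of $\mathcal D_A$. Then

$$\sum_H|e_A(H)-e_{A'}(H)|\le\tfrac12\,n(n-1)\cdots(n-t+1).$$

More than half of the $t$-tuples of distinct nodes enumerate anchors, and these induce distinct graphs on $[t]$. Since the counts are integers, one such graph $H_0$ has $e_A(H)=e_{A'}(H)$ for all its extensions $H$. Summing over the extensions shows that $H_0$ has a unique embedding in $A'$. The extensions then specify the neighborhoods in the anchor of all other nodes, which are distinct, and the adjacency between every two of these nodes. So $A'\cong A$.

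With high probability, every trace has at least $t+2$ nodes and yields a sample of $\mathcal D_A$. Given $K$ candidate distributions that include the true one, the minimum distance estimator [8] finds a candidate within distance $\eta$ from $O(\eta^{-2}\log K)$ samples, with probability $1-1/K$. Taking $K=2^{\binom n2}$ and $\eta=1/(4n^2)$ recovers the isomorphism type of $A$ from $O(n^6)$ traces.

In the ordered model, also choose $t$ random nodes from each trace. With high probability these sets are all anchors, and together they cover every pair of nodes. Each embeds uniquely in the recovered graph, so they reveal the order. ◀

## 6 Conclusion and Open Problems

We showed that almost every adjacency matrix can be recovered in polynomial time from random principal submatrices with about $n^\varepsilon$ rows. Under PC, the exponent of the number of traces that this requires is $4/\varepsilon$ up to an additive absolute constant, for $\varepsilon<1/3$. Without the order, no polynomial number of traces permits efficient reconstruction, under PC for $\varepsilon<1/2$ and under PRS for $\varepsilon<1$.

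**Some Open Questions.** Can Theorem 10 be proved for all $p\le n^{-\delta}$ from PC alone, or even for small $p$ from the ordinary planted clique conjecture? Our reduction needs exactly one planted node in each list, and the partite problem becomes easy when the number of lists is much larger than their size. In the ordered model, the additive constants in Theorems 14 and 17 are far apart, and the exact exponent for each $\varepsilon$ remains open. In particular, we do not know whether $n^{-1/5}$ is, up to logarithmic factors, the smallest retention probability at which $O(p^{-2}\log n)$ traces suffice in polynomial time.

## References

1. D. Abram, A. Beimel, Y. Ishai, E. Kushilevitz, and V. Narayanan. Cryptography from planted graphs: Security with logarithmic-size messages. In *TCC*, 2023.
2. L. Babai, P. Erdős, and S. M. Selkow. Random graph isomorphism. *SIAM Journal on Computing*, 9(3):628–635, 1980.
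3. A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. In *STOC*, 2014.
4. A. Bogdanov, C. Jones, A. Rosen, and I. Zadik. Low-degree security of the planted random subgraph problem. arXiv:2409.16227, 2024.
5. M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. In *COLT*, 2020.
6. A. Burudgunte, P. Valiant, and H. Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.
7. A. De, R. O'Donnell, and R. A. Servedio. Optimal mean-based algorithms for trace reconstruction. In *STOC*, 2017.
8. L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
9. A. Farhadian. Almost every $n$-vertex graph is determined by its $3\log_2n$-vertex subgraphs. arXiv:1805.05387, 2018.
10. V. Gandikota, A. Grootveld, and H. Yang. Degree sequence reconstruction from subgraph traces. arXiv:2609.09397, 2026.
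11. S. Hirahara and N. Shimizu. Planted clique conjectures are equivalent. In *STOC*, 2024.
12. A. Krishnamurthy, A. Mazumdar, A. McGregor, and S. Pal. Trace reconstruction: Generalized and parameterized. *IEEE Transactions on Information Theory*, 67(6):3233–3250, 2021.
13. S. E. Leurgans, R. T. Ross, and R. B. Abel. A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications*, 14(4):1064–1083, 1993.
14. A. McGregor and R. Sengupta. Graph reconstruction from random subgraphs. In *ICALP*, pages 96:1–96:18, 2022.
15. A. McGregor and R. Sengupta. Graph reconstruction from noisy random subgraphs. arXiv:2405.04261, 2024.
16. A. Nagda and P. Raghavendra. On optimal distinguishers for planted clique. Preprint, 2025.
17. F. Nazarov and Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. In *STOC*, 2017.
18. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
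19. OpenAI. Uniform quasipolynomial-time trace reconstruction. Preprint, github.com/openai/math, 2026.
20. M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, 2013.
21. P.-Å. Wedin. Perturbation theory for pseudo-inverses. *BIT*, 13:217–232, 1973.
22. W. Zhong and X. Zhang. Trace reconstruction of matrices and hypermatrices. arXiv:2407.11795, 2024.
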